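# Local convergence of a multi-step method with divided differences at monotone solutions of Hammerstein equations: the Hölder threshold 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sixth-order derivative-free method of Grau-Sánchez, Noguera and Amat has been analysed under hypotheses on the first derivative. We ask how much further smoothness can be lowered for Hammerstein equations with the Green kernel of $-x''$, at a regular solution whose derivative does not vanish. Divided differences are defined by smoothing the nonlinearity and passing to the limit. If the nonlinearity is Hölder continuous with exponent $\alpha\in(1/2,1)$ and the free term is $C^2$, the method converges from a $C^{1,\alpha}$ ball with R-order at least $1+3\alpha$. For every $\alpha<1/2$ we construct an equation with no convergence ball, even in $C^2$. There the second iteration breaks down from smooth starting points arbitrarily near the solution, although fixed point iteration converges globally. The exponent $1/2$ itself is left open.

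*AMS Subject Classification:* 65J15, 47H30, 34B15.

*Keywords and phrases:* multi-step method, divided difference, nondifferentiable operator, Young integral, convergence ball.

## 1. Introduction

For an equation $F(x)=0$, Grau-Sánchez, Noguera and Amat [4] analysed the iteration

$$
\begin{aligned}
y_n&=x_n-A_n^{-1}F(x_n),\\
z_n&=y_n-B_n^{-1}F(y_n),\\
x_{n+1}&=z_n-B_n^{-1}F(z_n),
\end{aligned}\tag{1}
$$

with $u_n=x_n+F(x_n)$, $v_n=x_n-F(x_n)$, $A_n=[u_n,v_n;F]$ and $B_n=2[y_n,x_n;F]-A_n$. They obtained order six for smooth systems by Taylor expansion. Argyros and George [1] studied its local convergence in Banach spaces with one continuous derivative. Since (1) contains no derivative, one may ask whether even that is needed.

We consider the Hammerstein equation

$$F(x)=x-g-Kf(x)=0,\qquad (Kh)(s)=\int_0^1\big(\min\{s,t\}-st\big)h(t)\,dt. \tag{2}$$

This is the kernel of [1, Example 3.2]. Let $g\in C^2[0,1]$, and let $x^*$ be a solution that is regular, in the sense of Section 2, and whose derivative has no zero. We prove two results.

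* If $f$ is $\alpha$-Hölder with $1/2<\alpha<1$, then (1) converges locally in $C^{1,\alpha}$ with R-order at least $1+3\alpha$ (Theorem 2.2). The function $f$ may be nowhere differentiable.
* No modulus of continuity $\omega$ of $f$ with $\omega(s)/\sqrt s\to\infty$ as $s\to0$ guarantees a convergence ball, even in $C^2$ (Theorem 3.2).

The second is the main result. Its mechanism depends on the nodes $x_n\pm F(x_n)$. They merge where the residual vanishes, and there $A_n$ detects arbitrarily fine oscillations of $f$. Through $B_0$, these oscillations enter $x_1$. If the next residual is very small at the same place, the oscillations of $x_1$ resonate with those of $f$ and can make $A_1$ singular.

Secant-type methods for nondifferentiable operators have been studied under bounds on the variation of the divided differences [5, 6] and under semismoothness [8]. Semismooth Newton methods for superposition operators are treated in [11]. These works concern Lipschitz nonlinearities. The idea that integration along a curve smooths a rough function is well known; see [2], and [12] for its use in Newton's method. We also use Young's integral [13], the space of derivatives of continuous functions [10], and the quasi-derivative of [9]. The resonance is a form of the classical obstruction to Young integration at exponent $1/2$ (see [3]). Here we must show that the iteration itself creates it from smooth starting points. We know of no earlier result that locates such a threshold for a method with divided differences.

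Section 2 proves the convergence theorem. Section 3 gives an application and constructs the counterexample.

## 2. Local convergence

Let $\|\cdot\|$ be the supremum norm and $[\cdot]_\alpha$ the Hölder seminorm. Put $\|h\|_1=\|h\|+\|h'\|$ and $\|h\|_{1,\alpha}=\|h\|_1+[h']_\alpha$.

Let $\mathcal A$ be the space of distributions $m=M'$ with $M\in C[0,1]$. Write $\int_s^t m=M(t)-M(s)$ and

$$\|m\|_*=\sup_{s,t}\Big|\int_s^t m\Big|,\qquad \|m\|_{*,\alpha}=[M]_\alpha .$$

Then $(\mathcal A,\|\cdot\|_*)$ is a Banach space in which continuous functions are dense. For absolutely continuous $h$, define $mh\in\mathcal A$ by

$$\int_s^t mh=h(t)\int_s^t m-\int_s^t\Big(\int_s^r m\Big)h'(r)\,dr,$$

and put $\langle m,h\rangle=\int_0^1mh$. Let $Km$ be the $C^1$ function with zero boundary values and $(Km)''=-m$. Its derivative vanishes somewhere, so

$$\|K(mh)\|_1\le2\|m\|_*\|h\|_1,\qquad \|K(mh)\|_{1,\alpha}\le3\|m\|_{*,\alpha}\|h\|_1. \tag{3}$$

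Define $L_mh=h-K(mh)$ on $C^1[0,1]$. The operator $I-L_m$ is compact for continuous $m$, and hence for every $m\in\mathcal A$.

Young's theorem [13] says that if $U\in C^\beta[0,1]$, $V\in C^\gamma[0,1]$ and $\beta+\gamma>1$, then the Riemann–Stieltjes integral exists and

$$\Big|\int_s^tU\,dV\Big|\le C_{\beta,\gamma}\big(\|U\|+[U]_\beta\big)[V]_\gamma|t-s|^\gamma. \tag{4}$$

Let $f:\mathbb R\to\mathbb R$ be bounded and uniformly continuous, with standard mollifications $f_j$. When the limits exist in $\mathcal A$, set

$$N(x)=\lim_{j\to\infty}f_j'(x),\qquad f[x,y]=\int_0^1N(y+\theta(x-y))\,d\theta,\qquad [x,y;F]=L_{f[x,y]}.$$

**Lemma 2.1.** *Suppose that $x'$ has no zero in $[0,1]$. In each of the following cases the limit $N(x)$ exists locally uniformly in $x$, is continuous in $x$, and satisfies $\int_s^tN(x)=\int_s^t df(x)/x'$.*

(a) *$x\in C^2$. Then $\|N(x)\|_*\le C\|f\|$, with $C=8$ if $|x'|\ge1/2$ and $|x''|\le1$.*

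(b) *$1/2<\alpha<1$, $f\in C^\alpha$ and $x\in C^{1,\alpha}$. Then $\|N(x)\|_{*,\alpha}\le C[f]_\alpha$.*

*The constants are locally bounded in $x$.*

*Proof.* For smooth $\psi$ and $x\in C^2$,

$$\int_s^t\psi'(x)=\int_s^t\frac{d\psi(x)}{x'}=\Big[\frac{\psi(x)}{x'}\Big]_s^t+\int_s^t\frac{\psi(x)x''}{x'^2}. \tag{5}$$

Applying this to $f_i-f_j$ and to $f_j$ proves (a). In case (b) the first equality still holds. Use (4) with $\beta=\alpha$ and $1-\alpha<\gamma<\alpha$, noting that $f_j\to f$ in $C^\gamma$. The choice $\gamma=\alpha$ then gives the bound. ∎

Suppose the lemma applies along the segment from $x$ to $y$. Passing to the limit gives $f[x,y](x-y)=f(x)-f(y)$, so $[x,y;F]$ is a divided difference. On intervals where $x-y$ has no zero, $f[x,y]$ is the ordinary difference quotient. For $f\in C^1$ we recover the integral divided difference used in [1, Section 3].

A solution $x^*\in C^2$ with nonvanishing derivative is called *regular* if $L_\varphi$ is invertible, where $\varphi=N(x^*)$.

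Within one iteration we omit the index and write $a=f[u,v]$ and $b=2f[y,x]-a$. Then $A=L_a$, $B=L_b$, and (1) becomes

$$
\begin{aligned}
v&=g+Kf(x),& y&=g+K\big(f(x)-a(x-y)\big),\\
z&=g+K\big(f(y)-b(y-z)\big),\quad& x_+&=g+K\big(f(z)-b(z-x_+)\big).
\end{aligned}\tag{6}
$$

Subtracting $x^*=g+Kf(x^*)$ gives

$$
\begin{aligned}
L_a(y-x^*)&=K\big((f[x,x^*]-a)(x-x^*)\big),\\
L_b(z-x^*)&=K\big((f[y,x^*]-b)(y-x^*)\big),\\
L_b(x_+-x^*)&=K\big((f[z,x^*]-b)(z-x^*)\big).
\end{aligned}\tag{7}
$$

**Theorem 2.2.** *Let $1/2<\alpha<1$ and $\sigma=1+3\alpha$. Let $f$ be bounded and $\alpha$-Hölder, let $g\in C^2[0,1]$, and let $x^*$ be a regular solution of (2) with nonvanishing derivative. There are $r,C>0$ such that, whenever $\|x_0-x^*\|_{1,\alpha}<r$, method (1) is well defined and converges to $x^*$ in $C^{1,\alpha}$. Moreover,*

$$\varepsilon_{n+1}\le C\varepsilon_n^{\sigma},\qquad\text{where}\quad \varepsilon_n=\max\big\{\|x_n-x^*\|_1,\ \|x_n-x^*\|_{1,\alpha}^{\sigma/(\sigma-\alpha)}\big\}.$$

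*In particular, the R-order is at least $1+3\alpha$.*

*Proof.* Let $\varepsilon=\varepsilon_n$ be small. Consider functions $X$ with

$$\|X-x^*\|_1=O(\varepsilon),\qquad \|X-x^*\|_{1,\alpha}=O(\varepsilon^{1-\alpha/\sigma}). \tag{8}$$

We claim that

$$\|N(X)\|_{*,\alpha}=O(1),\qquad\|N(X)-\varphi\|_*=O(\varepsilon^\alpha). \tag{9}$$

The first bound is Lemma 2.1(b). For the second, put $U=1/X'-1/(x^*)'$ and write

$$\int_s^t(N(X)-\varphi)=\int_s^t\frac{d\big(f(X)-f(x^*)\big)}{(x^*)'}+\int_s^tU\,df(X).$$

Since $x^*\in C^2$, integration by parts bounds the first term by $O(\varepsilon^\alpha)$. Let $\beta=\min\{\alpha,2-2\alpha\}$, so that $\alpha+\beta>1$. By (8),

$$\|U\|+[U]_\beta\le\|U\|+(2\|U\|)^{1-\beta/\alpha}[U]_\alpha^{\beta/\alpha}=O(\varepsilon^{1-\beta/\sigma})=O(\varepsilon^\alpha),$$

because $\sigma>2$. Now (4) proves (9).

The iterate $x=x_n$ satisfies (8). So do $v$ and $u=2x-v$, by (3) and the identity $v-x^*=K(f[x,x^*](x-x^*))$. Hence $\|a-\varphi\|_*=O(\varepsilon^\alpha)$, and $L_a$ has a uniformly bounded inverse.

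The first line of (7) gives $\|y-x^*\|_1=O(\varepsilon^{1+\alpha})$. Moving $K(a(y-x^*))$ to its right-hand side and using (3), we also get $\|y-x^*\|_{1,\alpha}=O(\varepsilon)$. Thus $y$ satisfies (8), and $\|b-\varphi\|_*=O(\varepsilon^\alpha)$. The other two lines of (7) yield, in the same way,

$$
\begin{aligned}
\|z-x^*\|_1&=O(\varepsilon^{1+2\alpha}),&\|z-x^*\|_{1,\alpha}&=O(\varepsilon^{1+\alpha}),\\
\|x_+-x^*\|_1&=O(\varepsilon^{1+3\alpha}),\quad&\|x_+-x^*\|_{1,\alpha}&=O(\varepsilon^{1+2\alpha}).
\end{aligned}
$$

Since $\sigma-\alpha=1+2\alpha$, we obtain $\varepsilon_{n+1}\le C\varepsilon_n^\sigma$. For small $r$ the theorem follows by induction. ∎

**Remark 2.3.** Lemma 2.1(a) needs no Hölder condition on $f$. One might therefore expect smooth starting points to make the restriction on $\alpha$ unnecessary. The next section shows that they do not.

## 3. Examples

From now on $g(t)=t$ and $\|f\|\le1/50$. Equation (2) is then

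$$x''+f(x)=0,\qquad x(0)=0,\quad x(1)=1. \tag{10}$$

The map $x\mapsto g+Kf(x)$ sends $C[0,1]$ into the convex set of $C^2$ functions with $|x'-1|\le1/50$ and $|x''|\le1/50$. By Lemma 2.1(a) and (3), it contracts this set in the norm $\|\cdot\|_1$, with factor $16\|f\|<1/3$. Thus fixed point iteration converges from every continuous starting point to the unique solution $x^*$.

We have $\|\varphi\|_*\le8/50$, so $x^*$ is regular. Under uniform convergence of $f$ the solutions converge in $C^1$, and by (10) also in $C^2$.

**Example 3.1.** Let $f(r)=\kappa\sum_{j\ge1}2^{-j\alpha}\cos(2^jr)$, with $1/2<\alpha<1$ and small $\kappa>0$. This Weierstrass function is $\alpha$-Hölder and nowhere differentiable. Theorem 2.2 applies to (10) and gives R-order greater than $5/2$.

**Theorem 3.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(s)/\sqrt s\to\infty$ as $s\to0$. There is a continuous, compactly supported $f$, smooth away from $0$, with*

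$$\|f\|\le1/50,\qquad |f(r)-f(\tilde r)|\le\omega(|r-\tilde r|)\quad(r\ne\tilde r),$$

*such that every $C^2$ neighbourhood of the solution $x^*$ of (10) contains:*

(i) *a $C^\infty$ starting point for which $x_1$ and $A_1$ are defined, but the equation $A_1D=F(x_1)$ has no solution $D\in C^1$;*

(ii) *for every $R>0$, a nonempty open set of starting points for which $y_1$ is defined and $\|y_1-x^*\|>R$.*

We prepare the proof with four lemmas. For $m\in\mathcal A$ put

$$\mu(m)=\sup\Big\{\langle m,k^2\rangle:\ k\in H_0^1(0,1),\ \int_0^1k'^2=1\Big\}.$$

Since $\langle m,k^2\rangle=-2\int_0^1Mkk'$ and $\|k\|\le\frac12\|k'\|_{L^2}$, we have $|\langle m,k^2\rangle|\le\|m\|_*\int_0^1k'^2$. Hence $\mu$ is continuous and $\mu(m)\le\|m\|_*$.

If $\mu(m)<1$, then $L_m$ is injective and therefore invertible. If $\mu(m)=1$, the supremum is attained, because $k\mapsto\langle m,k^2\rangle$ is weakly sequentially continuous. A maximizer satisfies $k=K(mk)$, so it lies in the kernel of $L_m$.

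Write $a_1=f[u_1,v_1]$ and $w_1=F(x_1)=x_1-v_1$. Note that $w_1(0)=w_1(1)=0$. A compact, path-connected set $\Gamma\subset C^2[0,1]$ of starting points with $x_0(0)>0$ is called *critical* for $f$ if the following conditions hold.

* **(C1)** On a $C^2$ neighbourhood of $\Gamma$ the first iteration is defined. The functions $x_0,u_0,v_0,y_0,u_1,v_1$ are $C^2$ with derivatives greater than $1/2$. Also, $a_1\in\mathcal A$ and $x_1,w_1\in C^1$ depend continuously on $x_0$.
* **(C2)** $\mu(a_1)-1$ takes both signs on $\Gamma$.
* **(C3)** If $x_0\in\Gamma$, $A_1k=0$ and $k\ne0$, then $\int_0^1k'w_1'\ne0$.

**Lemma 3.3.** *A critical set contains a point at which $A_1D=w_1$ is unsolvable. Each of its neighbourhoods contains open sets as in Theorem 3.2(ii).*

*Proof.* Follow a path in $\Gamma$ from a point with $\mu(a_1)<1$ to the first point with $\mu(a_1)=1$. Let $\hat a$ be the value of $a_1$ there, and take $k\ne0$ with $L_{\hat a}k=0$. At any point of the path, $A_1D=w_1$ implies

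$$\int_0^1k'w_1'=\langle\hat a-a_1,kD\rangle .$$

At the endpoint this contradicts (C3). Before the endpoint $A_1$ is invertible, and the identity forces $\|D\|_1\to\infty$ as the endpoint is approached.

Choose a continuous $m$ with $\|\hat a-m\|_*<1/8$. Near the endpoint, (3) gives

$$\|D\|_1\le\|w_1\|_1+\tfrac12\|D\|_1+2\|m\|\|D\|.$$

Hence $\|D\|\to\infty$. Since $y_1=x_1-D$, the continuity in (C1) gives the open sets. ∎

Fix $f_0\in C_c^\infty((0,\infty))$ with

$$f_0(r)=\kappa(60r+\sin16\pi r)\quad\text{for }1/4\le r\le2.$$

After scaling, we may assume that $\kappa>0$, $\|f_0\|\le1/100$, and $f_0$ has modulus of continuity at most $\omega/2$. Call $f$ *admissible* if $f\in C_c^\infty((0,\infty))$, $\|f\|<1/50$ and $f=f_0$ on $[1/4,2]$.

**Lemma 3.4.** *Let $\Gamma$ be critical for an admissible $f$. There is $\nu>0$ such that $\Gamma$ is critical for $f+\psi$ whenever $\psi$ is continuous, supported in $[0,\nu]$, and $\|\psi\|\le\nu$.*

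*Proof.* Work on a neighbourhood of $\Gamma$ so small that $A_0^{-1}$, $B_0^{-1}$ and the $C^2$ norms in (C1) are bounded, and the strict inequalities, including $x_0(0)>0$, hold with a fixed margin.

Adding $\psi$ changes $u_0,v_0$ by $O(\nu)$ in $C^2$. We have $v_0(0)=0$ and $u_0(0)=2x_0(0)$. So $\psi[u_0,v_0]$ vanishes for $t>2\nu$, while $u_0-v_0$ is bounded away from zero on $[0,3\nu]$. Therefore $\psi[u_0,v_0]$ is a continuous function of size $O(\nu)$. It follows that $A_0$ stays invertible and, by (6), $y_0$ changes by $O(\nu)$ in $C^2$.

Since $y_0(0)=0$, the same argument applies to $\psi[y_0,x_0]$. Thus $z_0,x_1,u_1,v_1$ change by $O(\nu)$ in $C^2$. By Lemma 2.1(a), $a_1$ changes by $O(\nu)$ in $\mathcal A$. For fixed $\psi$ all these operations are continuous in $x_0$. This proves (C1) and (C2) for small $\nu$.

If (C3) failed along a sequence $\nu\to0$, compactness of $\Gamma$ and of the operators $I-L_m$ would give a $C^1$ limit of normalized kernel elements. That limit would violate (C3) for $f$. ∎

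Now let $f$ be admissible, and write $\varphi=f'(x^*)$, $\varphi_2=f''(x^*)$, $\varphi_3=f'''(x^*)$. Since $\mu(\varphi)<1$, no nonzero solution of $k''+\varphi k=0$ has two zeros in $[0,1]$. Let $p,q$ be the solutions with

$$p(0)=0,\quad p'(0)=1,\qquad q(0)=1,\quad q(1)=0.$$

They are positive on $(0,1)$, and $(p/q)'=q^{-2}>0$. The operator $G=L_\varphi^{-1}K$ has kernel $G(s,t)=p(\min\{s,t\})\,q(\max\{s,t\})$.

For smooth $E$ define

$$
\begin{aligned}
W&=L_\varphi E,& V&=\tfrac16\varphi_3(E^2+W^2),& Y&=-\tfrac12G(\varphi_2E^2),\\
Z&=G\big((V-\tfrac12\varphi_2Y)Y\big),\quad& S&=(V-\varphi_2Y)Z.
\end{aligned}
$$

Take $x_0=x^*+\varepsilon E$ and expand as in [4]. Uniformly on $[0,1]$,

$$f[x_0,x^*]-a=-\tfrac12\varepsilon\varphi_2E+O(\varepsilon^2),\qquad b=\varphi+\varepsilon^2(\varphi_2Y-V)+O(\varepsilon^3).$$

Equations (6) and (7) give the following expansions in $C^2$:

$$
\begin{aligned}
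v_0-x^*&=\varepsilon K(\varphi E)+O(\varepsilon^2),\quad& y_0-x^*&=\varepsilon^2Y+O(\varepsilon^3),\\
z_0-x^*&=\varepsilon^4Z+O(\varepsilon^5),& x_1-x^*&=O(\varepsilon^6),\\
w_1&=\varepsilon^6KS+O(\varepsilon^7).
\end{aligned}\tag{11}
$$

The last one uses $w_1''=(b-f[z_0,x_1])(z_0-x_1)$. All remainders are uniform for bounded $E$.

**Lemma 3.5.** *There is a family of smooth functions $E$, supported where $x^*>1/4$ and $C^2$-continuous in $(\xi_1,\xi_2)\in[-1,1]^2$, such that:*

(a) *$(K(\varphi E))'(0)$ is a fixed positive multiple of $\xi_1$;*

(b) *$(KS)'(0)$ has opposite strict signs on the sides $\xi_2=\pm1$;*

(c) *$Y'(0)>0$, $Z'(0)>0$ and $\int_0^1qS\ne0$ throughout.*

*Proof.* Let $s_1<s_2<s_3<s_4$ be the points where $x^*$ equals $5/16$, $13/32$, $15/32$ and $1/2$. The signs of $(\varphi_2,\varphi_3)$ at these points are

$$(0,+),\quad(-,0),\quad(+,0),\quad(0,-).$$

First replace both $E^2$ and $W^2$ by the measure $\sum_jc_j\delta_{s_j}$, where

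$$c_1=1,\qquad c_2=\eta p(s_3),\qquad c_3=\eta p(s_2),\qquad c_4>0,\qquad\eta>0.$$

Then $Y$ vanishes on $[s_3,1]$. On $[0,s_2]$ it is a positive multiple of $\eta p$, because $p/q$ increases. Consequently, with constants $C_1,C_2>0$,

$$Z=C_1\eta\,G(\cdot,s_1)+O(\eta^2),\qquad Z'(0)=C_1\eta\,q(s_1)+O(\eta^2),$$

and for continuous $k$,

$$\int_0^1kS=C_2\eta\big(k(s_1)q(s_1)-c_4k(s_4)q(s_4)\big)+O(\eta^2). \tag{12}$$

For $k=1-t$ the left side is $(KS)'(0)$, and the bracket vanishes at one value $c_4=\bar c>0$. Since $\varphi>0$ on $[s_1,1]$,

$$\Big(\frac q{1-t}\Big)'=\frac1{(1-t)^2}\int_t^1(1-r)\varphi(r)q(r)\,dr>0\quad\text{on }[s_1,1).$$

So for $k=q$ the bracket in (12) does not vanish at $\bar c$. Put $c_4=\bar c+\gamma\xi_2$. Choosing first $\gamma>0$ and then $\eta>0$ small gives (b) and (c) for these measures.

Fix $\chi\in C_c^\infty((-1,1))$ with $\int\chi^2=1$. Fix also a smooth $E_*$, supported where $x^*>1/4$, with $\int_0^1(1-t)\varphi E_*=1$. Set

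$$E(t)=\sum_{j=1}^4\sqrt{c_j/\rho}\;\chi\Big(\frac{t-s_j}\rho\Big)+dE_*(t),$$

where $d$ is chosen so that $\int_0^1(1-t)\varphi E=\rho\xi_1$. This is (a).

As $\rho\to0$, both $d$ and $\|E\|_{L^1}$ are $O(\sqrt\rho)$. Hence $E^2$ and $W^2$ converge weakly to $\sum_jc_j\delta_{s_j}$, uniformly in the parameters. Then $Y$ and $Z$ converge uniformly, and the numbers in (b) and (c) converge too. A small $\rho$ completes the proof. ∎

**Lemma 3.6.** *Let $f$ be admissible, with solution $x^*$, and let $0<\nu<1/4$. There are*

* *a function $\psi\in C_c^\infty((0,\nu))$ with $\|\psi\|\le\nu$ and modulus of continuity at most $\nu\omega$, and*
* *a set $\Gamma$ of $C^\infty$ functions within $C^2$ distance $\nu$ of $x^*$,*

*such that $\Gamma$ is critical for $f+\psi$.*

*Proof.* **Step 1: the starting points.** Choose $0<\tau<\nu/4$ with $f=0$ on $(-\infty,4\tau]$. Then $x^*(t)=c^*t$ on $[0,3\tau]$. Put $J=[\tau/2,2\tau]$.

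Take smooth $\chi_0,\chi_1$ supported in $[0,\tau/2)$ and $(0,3\tau)$ respectively, with $\chi_0(0)=1$ and $\chi_1=1$ on $J$. With $E$ from Lemma 3.5, let $\Gamma$ consist of the functions

$$x=x^*+\varepsilon(E+\chi_0)+\varepsilon^3\xi_3\,t\chi_1,\qquad\xi\in Q=[-1,1]^3 .$$

Thus $x(0)=\varepsilon$, and $x(t)=ct$ on $J$, where $c=c^*+\varepsilon^3\xi_3$.

Bars will denote quantities computed from $x$ with the nonlinearity $f$. For small $\varepsilon$, the function $x$ and all barred nodes and iterates up to $\bar u_1,\bar v_1$ satisfy

$$0\le X(0)\le\tau/10,\qquad\|X'-1\|<1/10. \tag{13}$$

For such $X$ we have $X<4\tau$ on $[0,3\tau]$. By (6), the functions $\bar v,\bar y,\bar z,\bar x_1,\bar v_1$ are multiples of $t$ there.

The functions $\varphi,\varphi_2,\varphi_3$ vanish on $[0,3\tau]$, so the cutoffs do not affect the leading terms of (11). By Lemma 3.5 we can fix $\varepsilon$ so small that $\Gamma$ is within $\nu$ of $x^*$ and the following statements hold.

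* **(P1)** The numbers $\bar v'(0)-c$, $\bar w_1'(0)$ and $c-\bar x_1'(0)$ have opposite strict signs on the faces $\xi_1=\pm1$, $\xi_2=\pm1$ and $\xi_3=\pm1$ respectively.
* **(P2)** For all $\xi$, we have $x-\bar y<0$ and $\bar z-\bar x_1>0$ on $J$.
* **(P3)** For all $\xi$, we have $\|\bar a_1\|_*<1$ and $\int_0^1\bar q\,\bar w_1''\ne0$. Here $\bar q''+\bar a_1\bar q=0$, with the Cauchy data of $q$ at $1$.

For (P3), note that $\bar a_1-\varphi$ and $\bar q-q$ are $O(\varepsilon^6)$.

**Step 2: the oscillation.** Put $k_0=t(1-t)$. By (P2) we can fix $T>0$ with

$$T(\bar z-\bar x_1)k_0^2\ge2c^3\quad\text{on }J,\ \text{for all }\xi\in Q. \tag{14}$$

For $\lambda\to\infty$ define $\ell$ and $H$ by

$$\frac1\ell=\min\Big\{\log\lambda,\ \inf_{0<s\le1/\lambda}\frac{\omega(s)}{\sqrt s}\Big\},\qquad H^2\lambda\ell=T.$$

Then $\ell\to0$, $H\to0$ and $\lambda\ell\to\infty$. Set

$$\Psi(r)=-H\lambda^{-2}\chi\Big(\frac{r-\tau}\ell\Big)\sin\lambda r,\qquad\psi=\Psi''.$$

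We have $\|\Psi^{(j)}\|=O(H\lambda^{j-2})$ and, uniformly in $r$,

$$
\begin{aligned}
\psi(r)&=H\chi\Big(\frac{r-\tau}\ell\Big)\sin\lambda r+o(H),\\
\psi'(r)&=H\lambda\,\chi\Big(\frac{r-\tau}\ell\Big)\cos\lambda r+o(H\lambda).
\end{aligned}\tag{15}
$$

The modulus of continuity of $\psi$ is at most $CH\min\{1,\lambda s\}\le C\sqrt{T\ell}\,\omega(s)$. So $\psi$ has the required size and support for large $\lambda$.

Unbarred quantities now refer to $f+\psi$. Estimates are for $\lambda\to\infty$, uniformly on $Q$. If $X$ satisfies (13), then $\psi(X)$ and $\psi'(X)$ are supported in a subinterval of $J$ of length $O(\ell)$.

By (6), $u\to\bar u$ and $v\to\bar v$ in $C^2$. Lemma 2.1(a) gives $a\to\bar a$ in $\mathcal A$. Hence $A_0$ is invertible and $y\to\bar y$ in $C^1$. By (P2), $\psi[y,x]$ is an ordinary quotient on $J$, of size $O(H)$, and it vanishes elsewhere. Thus $b\to\bar b$ in $\mathcal A$, $B_0$ is invertible, and $z,x_1,u_1,v_1$ converge in $C^1$ to their barred versions. In particular (13) persists. Since $f+\psi$ is smooth, (C1) holds.

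Put $h=z-x_1$. On $[0,3\tau]$, equations (6) read

$$
\begin{gathered}
a=\psi[u,v],\qquad b=2\psi[y,x]-a,\qquad v''=-\psi(x),\qquad v_1''=-\psi(x_1),\\
y''=-\psi(x)+a(x-y),\qquad z''=-\psi(y)+b(y-z),\qquad x_1''=-\psi(z)+bh.
\end{gathered}\tag{16}
$$

All these second derivatives are $O(H\lambda)$.

The segment from $v_1$ to $u_1$ consists of the functions $X_\theta=v_1+\theta w_1$, $0\le\theta\le2$. By (5), $\|\psi'(X_\theta)\|_*=O(H+H^2\lambda\ell)$. Therefore

$$\|a_1\|_*=O(1),\qquad a_1\to\bar a_1\ \text{uniformly on }[3\tau,1]. \tag{17}$$

**Step 3: a point with $\mu(a_1)<1$.** Take $\xi_1=1$. By (P1), $u-v=2(x-v)$ is bounded away from zero on $J$. So $a$, and all second derivatives in (16), are $O(H)$. Now (5) gives $\|\psi[u_1,v_1]\|_*\to0$. By (P3), $\mu(a_1)<1$ for large $\lambda$.

**Step 4: a point with $\mu(a_1)>1$.** The Poincaré–Miranda theorem [7] states that a continuous map $Q\to\mathbb R^3$ has a zero if its $i$-th component has opposite signs on the faces $\xi_i=\pm1$, for each $i$. By (P1) and Step 2, for large $\lambda$ there is therefore a point of $Q$ at which

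$$v'(0)=c,\qquad v_1'(0)=x_1'(0)=c\Big(1-\frac\pi{2\tau\lambda}\Big). \tag{18}$$

Work at this point, and let $[t_-,t_+]=\{t:|ct-\tau|\le2\ell\}$.

Integrating $v''=-\psi(x)$ gives $F(x)=x-v=c^{-2}\Psi(ct)$ on $J$. Thus, within $[0,3\tau]$, the function $a$ vanishes outside $[t_-,t_+]$, and inside this interval

$$a=\psi'(ct)+O(\|\psi''\|\|\Psi\|)=\psi'(ct)+O(H^2). \tag{19}$$

In particular, the second derivatives in (16) are $O(H)$ on $[0,t_-]$.

Let $X\in\{x,y,z,x_1\}$, and let $k\in C^1(J)$ with $\|k\|=O(1)$. Writing $\psi(X)=(\Psi'(X))'/X'$ and integrating by parts gives

$$\Big|\int_0^t\psi(X)k\Big|\le C\frac H\lambda\Big(1+\int_{J\cap[0,t]}(|X''|+|k'|)\Big). \tag{20}$$

For $k=1$, $k=h/(x-y)$ or $k=h'$, this bound is $O(H/\lambda)$ on $[0,t_-]$. On $[t_-,t_+]$ it is $O(H/\lambda+H^2\ell)=O(1/\lambda)$. Moreover,

$$\int_0^t\psi'(cs)h(s)\,ds=\frac{\psi(ct)h(t)}c-\frac1c\int_0^t\psi(cs)h'(s)\,ds .$$

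Integrating (16) and using (19), we obtain

$$x_1'(t)=x_1'(0)-\frac{\psi(ct)h(t)}c+r_1(t),\qquad v_1'(t)=v_1'(0)+r_2(t),$$

where $r_1,r_2$ are $O(H/\lambda)$ on $[0,t_-]$ and $O(1/\lambda)$ on $[t_-,t_+]$.

Integrate once more, using (20) with $X=x$ and $k=h$. On $[0,t_+]$, both $x_1$ and $v_1$ differ from $x_1'(0)t$ by $O((H+\ell)/\lambda)$. Together with (16), (18) and (19), this shows that on $[t_-,t_+]$, uniformly in $\theta$,

$$X_\theta=ct-\frac\pi{2\lambda}+o\Big(\frac1\lambda\Big),\qquad X_\theta'=c+o(1),\qquad X_\theta''=-\theta\psi'(ct)h+O(H).$$

Since $X_\theta$ increases, $\psi(X_\theta)$ is supported in this interval. The shift by a quarter period and (15) give

$$\psi(X_\theta)=-H\chi\Big(\frac{ct-\tau}\ell\Big)\cos\lambda ct+o(H).$$

Integration by parts now yields

$$
\begin{aligned}
\int_0^1\psi'(X_\theta)k_0^2&=\int_{t_-}^{t_+}\frac{\psi(X_\theta)X_\theta''k_0^2}{X_\theta'^2}+o(1)\\
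&=\frac{\theta H^2\lambda}{c^2}\int_{t_-}^{t_+}\chi^2\Big(\frac{ct-\tau}\ell\Big)\cos^2(\lambda ct)\,hk_0^2\,dt+o(1)\\
&\ge\theta-o(1).
\end{aligned}
$$

The last line uses (14) and the fact that the integral of $\chi^2\cos^2$ is $(1+o(1))\ell/(2c)$.

Average over $\theta\in[0,2]$. We have $f[u_1,v_1]-\bar a_1\to0$ uniformly, $\|\bar a_1\|_*<1$ and $\int_0^1k_0'^2=1/3$. Hence

$$\langle a_1,k_0^2\rangle\ge\tfrac23-o(1)>\int_0^1k_0'^2$$

for large $\lambda$. Thus $\mu(a_1)>1$, and (C2) holds.

**Step 5: condition (C3).** Let $\xi\in Q$, $A_1k=0$ and $k\ne0$. Let $M$ be the primitive of $a_1$ with $M(1)=0$. The quasi-derivative $\tilde k=k'+Mk$ satisfies

$$k'=\tilde k-Mk,\qquad \tilde k'=M(\tilde k-Mk).$$

By (17), this linear system has uniformly bounded coefficients. Since $k(1)=0$, we must have $k'(1)\ne0$. Normalize $k'(1)=q'(1)$. Gronwall's inequality gives $\|k\|_1=O(1)$, and (17) gives $k-\bar q\to0$ uniformly on $[3\tau,1]$.

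Since $w_1\to\bar w_1$ in $C^1$ and $\bar w_1''=0$ on $[0,3\tau]$,

$$\int_0^1k'w_1'=-\int_0^1k\,\bar w_1''+o(1)=-\int_0^1\bar q\,\bar w_1''+o(1).$$

By (P3) and compactness of $Q$, this is nonzero for large $\lambda$. ∎

*Proof of Theorem 3.2.* Starting from $f_0$, we construct admissible functions $f_j=f_{j-1}+\psi_j$. (The index no longer denotes mollification.) At stage $j$, apply Lemma 3.6 to $f_{j-1}$ with

$$\nu=2^{-j}\min\{1/200,\nu_1,\dots,\nu_{j-1}\}.$$

It provides $\psi_j$ and a critical set $\Gamma_j$ for $f_j$. Let $\nu_j$ be the number that Lemma 3.4 gives for $f_j$ and $\Gamma_j$.

The uniform limit $f=f_0+\sum_j\psi_j$ has compact support, satisfies $\|f\|<1/50$, and has modulus of continuity at most $\omega$. It is smooth away from $0$, because the supports of the $\psi_j$ shrink to that point.

For each $j$, the tail $f-f_j$ is supported in $[0,\nu_j]$ and has norm at most $\nu_j$. Hence every $\Gamma_j$ is critical for $f$. The solutions for $f_j$ converge in $C^2$ to the solution $x^*$ for $f$. So every $C^2$ neighbourhood of $x^*$ contains some $\Gamma_j$ in its interior, and Lemma 3.3 gives (i) and (ii). ∎

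**Remark 3.7.** Taking $\omega(s)=s^\alpha$ shows that Theorem 2.2 fails for every $\alpha<1/2$. By (ii), discarding the starting points at which a linear system is singular does not restore a bound such as $\|y_n-x^*\|\le\|x_n-x^*\|$ from [1, (18)]. We do not claim that iterates thrown far from $x^*$ never return. We also leave undecided the case $\alpha=1/2$ and the optimality of the order $1+3\alpha$.
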